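\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bR}{\bar{\mathcal{R}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tint}{T_{\mathrm{int}}}
\newcommand{\Tconv}{T_{\mathrm{conv}}}

\title{Multiclass Logistic Regression Beyond the Perturbative Regime:\\
Exponential Horizons for Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multiclass logistic regression on a mixture of $K$ classes with power-law frequencies $\pi_i\propto i^{-\alpha}$ and $\sigma$-sub-Gaussian noise. Tsiolis, Wu, Thrampoulidis and Erdogdu proved that the cross-entropy risk of gradient flow follows a three-phase scaling law up to time $c/\sigma$. Under the same assumptions, we prove this law up to time $\exp(c\sqrt{\log\log K}/\sigma)$, and we show that it fails if $c$ is large. The description of the first two phases remains valid up to time $\exp(c/\sigma^2)$, and for $\alpha\ge 9/4$ we find the best constant in this exponent.

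For isotropic Gaussian noise with variance of order $1/\log K$ and $\alpha>1$, we remove the horizon: at all times, the risk is the sum of the noiseless risk and the irreducible risk, up to a factor $K^{o(1)}$. This locates the time at which noise ends the scaling law. The power law on the longer horizon also holds under a PCA bottleneck and for online SGD.
\end{abstract}

\section{Introduction}

The loss of a large neural network often falls as a power of its training budget \cite{kaplan,hoffmann}. Such a law is useful to the extent that it can be extrapolated, so a theory should explain how long it lasts as well as what its exponent is.

For the cross-entropy loss, Tsiolis, Wu, Thrampoulidis and Erdogdu \cite{source} derived a scaling law in a mixture model with many imbalanced classes. Their main theorem gives a plateau, a power law and a final $K/t$ phase, up to time $c/\sigma$, where $\sigma$ is the noise level. This horizon is short. It ends within the plateau unless $\sigma\lesssim1/\log K$, and it reaches the last phase only if $\sigma$ is polynomially small in $K$. That work leaves open when the risk leaves the noiseless curve and what it does afterwards. We take up this question:
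\begin{center}
\emph{For how long does the cross-entropy scaling law survive intra-class noise,\\ and what replaces it?}
\end{center}

\subsection{Our Contributions}

We keep the model of \cite{source}: orthonormal class means, priors $\pi_i\propto i^{-\alpha}$, and $\sigma$-sub-Gaussian noise whose law may depend on the class. Our main finding is that the scaling law lasts exponentially longer than was known.
\begin{enumerate}
\item \textbf{Exponential horizons.} In Section~\ref{sec:gf} we prove the full three-phase law up to time $\exp(c_*\sqrt{\log\log K}/\sigma)$. The last phase is therefore reached as soon as $\sigma\le c\sqrt{\log\log K}/\log K$, and this order is optimal. The first two phases are valid up to time $e^{(1-\eps)\tau_\alpha/\sigma^2}\log K$, for an explicit $\tau_\alpha\ge1/4$ that is optimal when $\alpha\ge9/4$.
\item \textbf{The whole risk curve under Gaussian noise.} For $\alpha>1$ and $\sigma^2=s/\log K$, we show in Section~\ref{sec:gauss} that, uniformly over $t\ge0$,
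\[
\R(t)=K^{o(1)}\Big(\min\{1,\;t^{-(1-1/\alpha)},\;K/t\}+\R^*\Big),
\]
where $\R^*$ is the irreducible risk.
\item \textbf{Limited capacity and online SGD.} In Sections~\ref{sec:compute} and~\ref{sec:sgd} we carry the longer horizon over to the compute-optimal law and to the last iterate of SGD. The learning rate depends only logarithmically on the number of steps.
\end{enumerate}

\subsection{Related Work}

\paragraph{Neural scaling laws.}
To our knowledge, the horizon $c/\sigma$ of \cite{source} is the longest previously proved for this model. That paper also computes the Gaussian irreducible risk when $\sigma=o(1/\log K)$. Related laws are known for associative memories \cite{cabannes,li} and for linear bigram models \cite{kunstner,benhaim}. There each input is one of finitely many fixed vectors, so the coupling of classes through input noise does not arise. Sketched softmax regression with a Gaussian teacher is studied in \cite{chen}, where the power law comes from feature and teacher spectra.

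\paragraph{Learning dynamics for classification.}
Comparing a gradient method with a reference point is a standard tool for logistic regression \cite{ji,wu}; see \cite{paik} for a general account. It suffices for the first two phases. It does not give the lower bound $K/t$, for which one must show that most classes never acquire more margin than they need. Most of our work goes into this point. In the Gaussian case we use the distance to a convex set as a Lyapunov function, an idea from the theory of monotone operators \cite{brezis}. For SGD we use the suffix-averaging argument of Shamir and Zhang \cite{shamir}; learning rates of order $1/\log n$ were used for last iterates on smooth losses in \cite{attia}.

\subsection{Preliminaries}

\paragraph{Notation.}
We write $L=\log K$ and $\varphi(m)=\log(1+e^{-m})$. Matrices carry the Frobenius norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on parameters declared fixed, such as $\alpha$ and $\eps$. Throughout, $K$ exceeds a threshold depending on these parameters, and $o(1)$ refers to $K\to\infty$, uniformly in everything else.

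\paragraph{Problem setup.}
Fix $\alpha\ge0$. Let $\mu_1,\dots,\mu_K\in\mathbb R^d$ be orthonormal and let $0<\sigma\le1$. The data satisfy
\begin{equation}\label{eq:model}
\Prob(y=i)=\pi_i\propto i^{-\alpha},\qquad x=\mu_y+\xi,\qquad
\E_i\xi=0,\qquad \E_ie^{\ip{u,\xi}}\le e^{\sigma^2\|u\|^2/2}\quad(u\in\mathbb R^d),
\end{equation}
where $\E_i$ is expectation given $y=i$. We put $x_j=\ip{\mu_j,x}$ and $\xi_j=\ip{\mu_j,\xi}$. Weights $W=[w_1,\dots,w_K]$ give logits $z_j=\ip{w_j,x}$ and probabilities $p_j(x)=e^{z_j}/\sum_ke^{z_k}$. The loss is $\ell=-\log p_y(x)$, the risk of class $i$ is $\R_i(W)=\E_i\ell$, and $\R=\sum_i\pi_i\R_i$. These risks are convex and smooth. Finally, set
\[
t_i=L/\pi_i,\qquad \Pi(k)=\sum_{i>k}\pi_i\quad(k\ge0).
\]

\section{Population Gradient Flow}\label{sec:gf}

Let $\dot W=-\nabla\R(W)$ with $W(0)=0$, and write $\R(t)=\R(W(t))$. Define
\[
f(t)=\begin{cases}
L, & t\le t_1\ \text{ or }\ \alpha<1,\\
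\log(t_K/t), & t>t_1,\ \alpha=1,\\
L\,(t/t_1)^{-(1-1/\alpha)}, & t>t_1,\ \alpha>1.
\end{cases}
\]
In this notation, the Mixture Model Scaling Law of \cite[Section 2.2]{source} says that, for $t\le c/\sigma$,
\begin{equation}\label{eq:law}
\R(t)\asymp\begin{cases}f(t),& t\le c_1t_K,\\ K/t,& t\ge c_2t_K.\end{cases}
\end{equation}
The two lines of \eqref{eq:law} tolerate different amounts of noise, so we treat them separately.

\subsection{The Early and Intermediate Phases}

For $\eps\in(0,1)$, set
\[
\Tint=t_1\exp\Big(\frac{(1-\eps)\tau_\alpha}{\sigma^2}\Big),\qquad
\tau_\alpha=\begin{cases}1/4,&\alpha<9/4,\\ \alpha/(4(\alpha-1)),&\alpha\ge9/4.\end{cases}
\]

\begin{theorem}[Early and Intermediate Phases]\label{thm:int}
Fix $\eps\in(0,1)$. Under \eqref{eq:model}, there is $c_1>0$ such that $\R(t)\asymp f(t)$ for all $t\le\min\{\Tint,c_1t_K\}$.
\end{theorem}

The proof is in Appendix~\ref{app:int}. The ratio $\Tint/t_1$ does not depend on $K$, so the theorem exhibits the power law even when $\sigma$ is a small constant and $K\to\infty$. It covers the whole intermediate phase when $\sigma^2\le c/\log K$.

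\subsection{The Convergence Phase}

For a sufficiently small absolute constant $c_*\in(0,1/2)$, set
\[
\Tconv=\exp\big(c_*\sqrt{\log\log K}\,/\sigma\big).
\]
On this horizon we can follow each class, and we obtain leading constants.

\begin{theorem}[Sharp Sequential Learning]\label{thm:sharp}
Fix $\eps\in(0,1)$. Under \eqref{eq:model}, suppose that $\Tconv\ge K$. The following hold for all $t\le\Tconv$.
\begin{enumerate}
\item[(i)] For every $i$, $p_i(\mu_i)=o(1)$ if $t\le(1-\eps)t_i$, and $p_i(\mu_i)=1-o(1)$ if $t\ge(1+\eps)t_i$.
\item[(ii)] If $t\le(1-\eps)t_K$, then $\R(t)=(1+o(1))\sum_i\pi_i(L-\pi_it)_+$.
\item[(iii)] If $t\ge(1+\eps)t_K$, then
\[
(1-o(1))\frac Kt\le\R(t)\le(1+o(1))\frac K{t-t_K}.
\]
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:conv}. The horizon in \cite{source} comes from the bound $\max_j\|w_j(t)\|\le t$. We replace it by a logarithmic bound, and we allow the noise in each logit to be unbounded as $K$ grows. The interactions between classes are then no longer negligible, but on average they have a favorable sign. The two theorems together give our main result.

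\begin{theorem}[Three-Phase Law on an Exponential Horizon]\label{thm:main}
Under \eqref{eq:model}, the law \eqref{eq:law} holds for all $t\le\Tconv$, with $c_2=2$.
\end{theorem}
\begin{proof}
Take $\eps=1/2$. Since $c_*\sqrt{\log L}/\sigma\le1/(8\sigma^2)+2c_*^2\log L$ and $t_1\ge L$, we have $\Tconv\le\Tint$. So Theorem~\ref{thm:int} gives the first line. If $2t_K\le t\le\Tconv$, then $\Tconv\ge K$, and Theorem~\ref{thm:sharp}(iii) gives the second.
\end{proof}

Neither horizon can be enlarged by more than a constant factor in the exponent, as we show in Appendix~\ref{app:opt}.

\begin{proposition}[Optimality of the Horizons]\label{prop:opt}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\alpha\ge0$ and $\sigma=4\sqrt{\log L}/L$, there is a noise satisfying \eqref{eq:model} for which $\R(t)\ge\frac12(\log L)K/t$ at $t=Lt_K$. Hence Theorem~\ref{thm:main} is false for $c_*=5\max\{\alpha,1\}$, whatever the constant $c_2$.
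\item[(b)] For $\alpha>1$ and $\xi\sim\mathcal N(0,\sigma^2I_d)$, we have $\inf_W\R(W)\gtrsim\sigma e^{-1/(4\sigma^2)}$. Hence $\tau_\alpha$ in Theorem~\ref{thm:int} cannot be replaced by any number larger than $\alpha/(4(\alpha-1))$.
\end{enumerate}
\end{proposition}

\subsection{The Gaussian Case}\label{sec:gauss}

We now look past the horizon. We use the scaling $\sigma^2=s/\log K$, in which $e^{1/\sigma^2}$ and $t_K$ are both powers of $K$. Depending on $s$, the noise can then interrupt either the intermediate phase or the convergence phase. Put
\[
g(t)=\min\{1,\;t^{-(1-1/\alpha)},\;K/t\},\qquad \R^*=\inf_W\R(W).
\]
For $\alpha>1$, the noiseless risk equals $g(t)$ up to powers of $\log K$ \cite[Section 2.1]{source}.

\begin{theorem}[All-Time Scaling Law]\label{thm:gauss}
Fix $\alpha>1$ and $s>0$, and let $\xi\sim\mathcal N(0,\sigma^2I_d)$ in every class, with $\sigma^2=s/\log K$. Then, uniformly over $t\ge0$,
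\[
\R(t)=K^{o(1)}\big(g(t)+\R^*\big).
\]
If $\alpha\ge9/4$, then moreover $\R^*=K^{-1/(4s)+o(1)}$.
\end{theorem}

Thus, up to factors $K^{o(1)}$, the risk follows the noiseless curve until time
\[
T_*=\min\big\{(\R^*)^{-\alpha/(\alpha-1)},\;K/\R^*\big\}
\]
and is constant afterwards. No further power law lies in between. The proof in Appendix~\ref{app:gauss} is not perturbative. It uses the approximate symmetry between classes of similar frequency to compare the flow with a shrunken copy of its own endpoint.

\section{Compute-Optimal Scaling Laws}\label{sec:compute}

Following \cite{source}, we limit capacity by keeping only the coordinates $(x_1,\dots,x_m)$, where $m\le K$. This is the population PCA sketch of that paper; we do not treat its empirical version. Let $\R^{(m)}(t)$ be the risk of gradient flow on these inputs.

\begin{corollary}[Sketched Scaling Law]\label{cor:sketch}
Fix $\alpha>1$ and $\eps\in(0,1)$. If $t\ge t_1$ and $\min\{t,t_m\}\le\min\{\Tint,c_1t_K\}$, then
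\[
\R^{(m)}(t)\asymp m^{1-\alpha}L+L^{2-1/\alpha}\,t^{-(1-1/\alpha)}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:int}. Under a budget $C=mKt$, the two terms balance at $m\asymp(C/(KL))^{1/(\alpha+1)}$. The compute-optimal rate $L^{2\alpha/(\alpha+1)}(K/C)^{(\alpha-1)/(\alpha+1)}$ of \cite{source} therefore holds for
\[
KL\lesssim C\le c\,KL\,\min\big\{K,\;e^{(1-\eps)\tau_\alpha/(\alpha\sigma^2)}\big\}^{\alpha+1}.
\]
The earlier range required $C\lesssim KL^{-1/\alpha}\sigma^{-(\alpha+1)/\alpha}$.

\section{Online Stochastic Gradient Descent}\label{sec:sgd}

Let $W^{(0)}=0$ and $W^{(j+1)}=W^{(j)}-\eta\nabla\ell(W^{(j)};x^{(j)},y^{(j)})$, with a fresh sample from \eqref{eq:model} at each step.

\begin{theorem}[Power Law for SGD]\label{thm:sgd}
Fix $\alpha>1$ and $\eps\in(0,1)$. There are $c,c_1>0$ such that, if
\[
\eta\le\frac{c}{(1+\sigma^2d)\log(en)}\qquad\text{and}\qquad t_1\le\eta n\le\min\{\Tint,c_1t_K\},
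\]
then $\E\,\R(W^{(n)})\asymp L^{2-1/\alpha}(\eta n)^{-(1-1/\alpha)}$.
\end{theorem}

The proof is in Appendix~\ref{app:sgd}. To reach time $t$, the step-size condition in \cite[Section 4]{source} requires at least of order $t^3/\R(t)$ samples. Here $(1+\sigma^2d)\,t$ samples suffice, up to a logarithm. Our guarantee is in expectation at a given step, whereas theirs holds with high probability along the whole run.

\section{Conclusion}

We showed that the scaling law of multiclass logistic regression persists for a time exponential in the inverse noise level, and that the power law is more robust to noise than the final $K/t$ phase. Under Gaussian noise, at the level of exponents, the law ends only when it meets the irreducible risk.

Several questions remain. We do not know the best value of $\tau_\alpha$ for $1\le\alpha<9/4$. Proposition~\ref{prop:opt}(a) shows that $\Tconv$ is optimal when $\sigma\asymp\sqrt{\log\log K}/\log K$, but a longer horizon may hold for much smaller $\sigma$. Finally, Theorem~\ref{thm:gauss} does not resolve logarithmic factors, and it does not cover $\alpha\le1$.

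\appendix

\section{Proofs for the Early and Intermediate Phases}\label{app:int}

Convexity gives $\frac d{dt}\frac12\|W-U\|^2\le\R(U)-\R(W)$ for every fixed $U$. The risk decreases along the flow, and $\int_0^t\|\dot W\|^2\le\R(0)=L$. This yields the standard inequalities
\begin{equation}\label{eq:basic}
\|W(t)-U\|^2+2t\R(t)\le\|U\|^2+2t\R(U),\qquad \|W(t)\|^2\le tL.
\end{equation}

\begin{lemma}[Small Norm Forces Large Risk]\label{lem:norm}
For every $W$, $\R(W)\ge\frac L2\,\Pi(4\|W\|^2/L^2)$.
\end{lemma}
\begin{proof}
As a function of the logits, the loss lies above its tangent at zero, so $\ell\ge L-z_y+\frac1K\sum_jz_j$. Taking expectations gives $\R_i(W)\ge L-\|W^\top\mu_i\|$. At most $4\|W\|^2/L^2$ classes have $\|W^\top\mu_i\|>L/2$, and the priors are non-increasing.
\end{proof}

The next lemma combines the classical union bound for orthogonal signals \cite{gallager} with class-dependent scales. The use of scales in place of biases is taken from \cite[Appendix D]{source}, though our choice of scales differs.

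\begin{lemma}[Reference Point]\label{lem:ref}
Fix $\alpha\ge1$, $\eps\in(0,1)$ and $N\ge1$, and let $H=(1-\eps/2)/(4\sigma^2)$. Let $k\in\{1,\dots,K\}$ satisfy $k^\alpha\le e^{(1-\eps)\tau_\alpha/\sigma^2}$. There is $U$ with columns in the span of $\mu_1,\dots,\mu_k$ such that $\|U\|^2\lesssim kL^2$ and
\[
\R(U)\lesssim L\Pi(k)+K^{-N}+Le^{-H}\cdot\begin{cases}k,&\alpha<9/4,\\(1+\log k)^2,&\alpha\ge9/4.\end{cases}
\]
The last term is $O(Lk^{1-\alpha-\kappa})$ for some $\kappa=\kappa(\alpha,\eps)>0$.
\end{lemma}
\begin{proof}
Let $\vartheta=(1-\eps)/(1-\eps/2)<1$. The hypothesis reads $k^\alpha\le e^{\vartheta H}$ if $\alpha<9/4$, and $k^{\alpha-1}\le e^{\vartheta H}$ otherwise. This gives the final assertion.

Define $\delta\in(0,1)$ by $(1-\delta)^2=1-\eps/2$, and put $\lambda=3(N+1)/\delta$. Take $u_i=\lambda La_i\mu_i$, where $a_i\in[1/3,1]$ for $i\le k$ and $a_i=0$ for $i>k$. For a label $i>k$, the logits are centered and sub-Gaussian, and at most $k$ of them are nonzero. Hence
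\[
\R_i(U)\le L+\E_i\max_jz_j\le L+\lambda L\sigma\sqrt{2\log(k+1)}\lesssim L.
\]
For a label $i\le k$, let $M=\min_{j\ne i}(z_i-z_j)$. Then
\[
\ell\le\log(1+Ke^{-M})\le K^{-N}+\big((N+1)L-M\big)_+ .
\]
Since $(N+1)L\le\delta\lambda La_i$, integrating the sub-Gaussian tail gives
\[
\E_i\big((N+1)L-z_i+z_j\big)_+\le\lambda L\,\E_i\big(a_j\xi_j-a_i\xi_i-(1-\delta)a_i\big)_+
\le2\lambda L\,e_{ij},
\]
where $e_{ij}=\exp(-2Ha_i^2/(a_i^2+a_j^2))$. All competitors $j>k$ share the logit $0$, so they count once, and for them $e_{ij}\le e_{ii}$. Therefore $\R_i(U)\le K^{-N}+2\lambda L\sum_{j\le k}e_{ij}$.

If $\alpha<9/4$, take $a_i=1$ for $i\le k$, so that $e_{ij}=e^{-H}$. If $\alpha\ge9/4$, let $\chi_i=(\log i)/H\le1/(\alpha-1)\le4/5$ and take $a_i^2=(1-\chi_i)/(1+\chi_i)$. Then
\[
\frac{2a_i^2}{a_i^2+a_j^2}=1+\chi_j-\chi_i\,\frac{1-\chi_j^2}{1-\chi_i\chi_j}\ge1+\chi_j-(\alpha-1)\chi_i,
\]
because $(\alpha-1)(1-\chi_i\chi_j)\ge5/4-\chi_j\ge1-\chi_j^2$. Thus $\pi_ie_{ij}\le e^{-H}/(ij)$, and we sum over $i,j\le k$.
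\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
We always have $\R(t)\le L$. If $\alpha<1$, then $t_K\lesssim KL$. For small $c_1$, \eqref{eq:basic} then gives $4\|W(t)\|^2/L^2\le K/2$, and Lemma~\ref{lem:norm} gives $\R(t)\gtrsim L$.

Let $\alpha\ge1$, $c_1\le2^{-\alpha}$ and $t\ge t_1$. Put $k=\lfloor(t/t_1)^{1/\alpha}\rfloor\le c_1^{1/\alpha}K$, so that $L\Pi(k)\asymp f(t)$. Lemma~\ref{lem:ref} with $N=\alpha$ gives
\begin{equation}\label{eq:ref}
\R(U)\lesssim f(t),\qquad\|U\|^2\lesssim kL^2\lesssim tf(t).
\end{equation}
For $\alpha=1$ we used $Lk^{-\kappa}\lesssim\log(K/k)$, which follows by treating $k\le\sqrt K$ and $k>\sqrt K$ separately. By \eqref{eq:basic}, $\R(t)\lesssim f(t)$ and $\|W(t)\|^2\lesssim tf(t)$.

So $4\|W(t)\|^2/L^2$ is at most $Ck$ if $\alpha>1$, and at most $Ck\log(K/k)$ if $\alpha=1$, with $C$ independent of $c_1$. For small $c_1$, Lemma~\ref{lem:norm} gives $\R(t)\gtrsim f(t)$ in both cases. For $t\le t_1$, use $\R(t)\ge\R(t_1)\gtrsim L$.
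\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sketch}]
For $t\le t_m$ we have $k\le m$, so $U$ belongs to the sketched model and the preceding proof gives $\R^{(m)}(t)\asymp f(t)$. The classes $i>m$ have sketched mean zero, so their risk is at least $L$ by Jensen's inequality. For $t\ge t_m$ this gives $L\Pi(m)\le\R^{(m)}(t)\le\R^{(m)}(t_m)$, and both bounds have order $Lm^{1-\alpha}$.
\end{proof}

\section{Proofs for the Convergence Phase}\label{app:conv}

Here we prove Theorem~\ref{thm:sharp}. All times lie in $[0,\Tconv]$. Put $B=10\log\Tconv\ge10L$ and $\delta=L^{-0.9}$. The letter $D$ denotes a quantity of the form $C\exp(C\sigma^2B^2)$, where the absolute constant $C\ge1$ may change from line to line. Only finitely many such quantities occur, and $\sigma^2B^2=100c_*^2\log L$. We choose $c_*$ so small that, for each of them and all large $K$,
\[
D\le L^{0.01}.
\]
We also use $\sigma\le D/B\le D/L$.

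\subsection{Perturbation Lemmas}

Let $\theta_{ji}=\ip{w_j,\mu_i}$. At the class means, define for $j\ne i$
\[
m_i=\theta_{ii}-\log\sum_{k\ne i}e^{\theta_{ki}},\qquad
q_i=\frac{\pi_i}{1+e^{m_i}},\qquad \bar q=\max_iq_i,\qquad
\rho_{ij}=\frac{e^{\theta_{ji}}}{\sum_{k\ne i}e^{\theta_{ki}}}.
\]
Thus $\pi_ip_j(\mu_i)=q_i\rho_{ij}$. The noisy counterparts are $Q_{ij}=\pi_i\E_ip_j(x)$ and $Q_i=\sum_{j\ne i}Q_{ij}$. The flow reads
\begin{equation}\label{eq:flow}
\dot w_j=Q_j\mu_j+v_j,\qquad v_j=n_j-\sum_{i\ne j}Q_{ij}\mu_i,\qquad
n_j=\E\big[(\mathbf 1\{y=j\}-p_j(x))\xi\big].
\end{equation}
It preserves $\sum_jw_j=0$.

We first compare noisy and noiseless quantities, in the spirit of \cite[Appendix A.2]{source}. Call a \emph{factor} a convex combination of variables $e^{\ip{u,\xi}}$ with $\|u\|\le2B$, or the reciprocal of one. By Jensen's inequality, every factor has $r$th moment at most $e^{2r^2\sigma^2B^2}$ for $r\ge1$. By Cauchy--Schwarz, a product $\omega$ of at most two factors then satisfies
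\begin{equation}\label{eq:tame}
\E_i\omega^2\le D,\qquad \E_i\omega\ge1/\E_i\omega^{-1}\ge1/D,\qquad\|\E_i[\omega\xi]\|\le\sigma D.
\end{equation}
Suppose $\max_j\|w_j\|\le B$. Then $p_j(\mu_i+\xi)/p_j(\mu_i)=e^{\ip{w_j,\xi}}/\sum_kp_k(\mu_i)e^{\ip{w_k,\xi}}$ is such a product. Hence
\begin{equation}\label{eq:compare}
q_i\rho_{ij}/D\le Q_{ij}\le Dq_i\rho_{ij},\qquad
\E_ip_i(x)\le De^{m_i},\qquad
\|n_j\|\le\sigma D\Big(Q_j+\sum_{i\ne j}Q_{ij}\Big).
\end{equation}
Let $A_{ij}(t)=\int_0^tQ_{ij}$ and $A_i(t)=\int_0^tQ_i$.

\begin{lemma}[The Flow Is Nearly Diagonal]\label{lem:diag}
For all $t\le\Tconv$ and $i\ne j$,
\[
\|w_j\|\le B,\qquad A_j\le B,\qquad\rho_{ij}\le K^{-0.99},\qquad\|v_j\|\le\delta\bar q,
\]
\begin{equation}\label{eq:margin}
A_i-L-D\le m_i\le\tfrac K{K-1}A_i-L+D.
\end{equation}
If $t\le2t_K$, then also $\|w_j-A_j\mu_j\|\le D$.
\end{lemma}
\begin{proof}
Let $\nu=\max_j\int_0^t\|n_j\|$ and $\nu_{ji}=\int_0^t|\ip{n_j,\mu_i}|$. By \eqref{eq:flow} and the inequalities of Minkowski and Bessel,
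\[
|\theta_{ii}-A_i|\le\nu,\qquad|\theta_{ji}+A_{ij}|\le\nu_{ji},\qquad\sum_i\nu_{ji}^2\le\nu^2.
\]
We work up to the first time at which $\max_j\|w_j\|=B$ or $\nu=\sqrt L$, and we show that this time is not reached.

\emph{Diagonal entries.} We have $m_i\ge A_i-L-2\nu$. So $\dot A_i\le De^{-m_i}\le\frac12K^2e^{-A_i}$, and
\begin{equation}\label{eq:Abar}
\bar A:=\max_iA_i\le2L+\log\max\{t,1\}\le0.3B.
\end{equation}

\emph{Spread within a class.} Let $j,k\ne i$. If $A_{ij}-A_{ik}\ge3\sqrt L$, then \eqref{eq:compare} gives $Q_{ij}/Q_{ik}\le De^{-\sqrt L}<1$. So this difference never exceeds $3\sqrt L$. Hence $|\theta_{ji}-\theta_{ki}|\le5\sqrt L$, and $\rho_{ij}\le e^{5\sqrt L}/(K-1)\le K^{-0.99}$.

\emph{Off-diagonal entries.} Since $\sum_k\theta_{ki}=0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_{k\ne i}e^{\theta_{ki}}\ge(K-1)e^{-\theta_{ii}/(K-1)}.
\end{equation}
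With $a_i=A_i/(K-1)$, it follows that
\begin{equation}\label{eq:rho}
\rho_{ij}\le\frac2{K-1}\exp(\nu_{ji}-A_{ij}+a_i).
\end{equation}
As $Q_{ij}\le DQ_i\rho_{ij}$, this means $\frac d{dt}e^{A_{ij}}\le De^{\nu_{ji}}\frac d{dt}e^{a_i}$. Since $\nu_{ji}$ is non-decreasing, integration and Bernoulli's inequality give
\[
e^{A_{ij}}\le1+De^{\nu_{ji}}(e^{a_i}-1)\le\exp(De^{\nu_{ji}}a_i).
\]
For each $j$, at most $L$ indices $i$ have $\nu_{ji}>1$, so $\sum_ie^{2\nu_{ji}}\le e^2K+Le^{2\sqrt L}\le8K$. Therefore $\sum_{i\ne j}A_{ij}^2\le D\bar A^2/K$ and $\sum_{i\ne j}A_{ij}\le D\bar A$. By \eqref{eq:compare} and \eqref{eq:flow},
\[
\nu\le\sigma D\bar A\le D,\qquad\|w_j-A_j\mu_j\|\le D\big(1+\bar A/\sqrt K\big).
\]
So $\nu<\sqrt L$ and $\|w_j\|<B$, and all these estimates hold up to $\Tconv$. Now \eqref{eq:margin} follows from $\nu\le D$ and \eqref{eq:jensen}. For $t\le2t_K$, \eqref{eq:Abar} gives $\bar A\le\sqrt K$, which proves the last claim.

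\emph{Velocities.} If $K\ge B$, then $a_i\le1$, and \eqref{eq:rho} bounds $\sum_{i\ne j}\rho_{ij}$ by an absolute constant. If $K<B$, this sum is at most $K^{0.01}\le B^{0.01}$. In both cases \eqref{eq:compare} gives $\|n_j\|\le DB^{-0.99}\bar q$. Also $\|\sum_{i\ne j}Q_{ij}\mu_i\|\le DK^{-0.49}\bar q$. Hence $\|v_j\|\le\delta\bar q$.
\end{proof}

\subsection{Class-wise Learning Dynamics}

Put $t_i^-=(1-2L^{-1/2})t_i$ and $t_i^+=(1+L^{-1/7})t_i$.

\begin{lemma}[Recovery Times]\label{lem:recover}
We have $\bar q(t)\le DL/t$. Moreover, for each $i$,
\[
|m_i-(\pi_it-L)|\le D\ \text{ if }t\le t_i^-,\qquad
m_i\ge-3\sqrt L\ \text{ if }t\ge t_i^-,\qquad
m_i\ge\tfrac14\log L\ \text{ if }t\ge t_i^+.
\]
\end{lemma}
\begin{proof}
Since $\dot m_i=\dot\theta_{ii}-\sum_{j\ne i}\rho_{ij}\dot\theta_{ji}$, Lemma~\ref{lem:diag} gives
\begin{equation}\label{eq:mdot}
\dot m_i\ge Q_i-2\delta\bar q\ge q_i/D-2\delta\bar q.
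\end{equation}
Suppose that $\bar q=\lambda$ at some time. While $\bar q\le\lambda$, every class with $q_i\ge\lambda/2$ has $\dot m_i\ge\lambda/(4D)$. So $\bar q$ stays at most $\lambda$, and no $q_i$ crosses $\lambda/2$ upwards. Since $m_i\ge-L-D$, increasing $m_i$ by $2L$ at least halves $q_i$. Thus $\bar q$ falls to $\lambda/2$ within time $8DL/\lambda$. Summing over dyadic levels gives $\bar q(t)\le DL/t$.

For $t\le t_i^-$, the bound $A_i\le\pi_it$ and \eqref{eq:margin} give $m_i\le\pi_it-L+D\le-\sqrt L$. Then $Q_i\ge\pi_i(1-De^{-\sqrt L})$ by \eqref{eq:compare}, so $A_i\ge\pi_it-1$. With \eqref{eq:margin}, this proves the first estimate on $m_i$, and in particular $m_i(t_i^-)\ge-3\sqrt L$.

For $t\ge t_i^-$ we have $\bar q\le D\pi_i$. So \eqref{eq:mdot} gives $\dot m_i\ge\pi_iL^{-1/3}$ whenever $m_i\le\frac14\log L$. The level $\frac14\log L$ is therefore reached within a further time $4L^{-1/6}t_i$, and it is never crossed downwards.
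\end{proof}

This proves Theorem~\ref{thm:sharp}(i). For the later dynamics we follow the exponential loss. Let
\[
\omega_{ij}=e^{\ip{w_j-w_i,\xi}},\qquad S_i=e^{-m_i}\sum_{j\ne i}\rho_{ij}\omega_{ij},\qquad Y_i=\pi_i\E_iS_i .
\]
Given $y=i$, we have $\ell=\log(1+S_i)$ and $1-p_i(x)=S_i/(1+S_i)$. Hence, by \eqref{eq:tame} and $\E_i\omega_{ij}\ge1$,
\begin{equation}\label{eq:Y}
Q_i\le\pi_i\R_i\le Y_i,\qquad\pi_ie^{-m_i}\le Y_i\le D\pi_ie^{-m_i},\qquad
Y_i-Q_i\le\pi_i\E_iS_i^2\le De^{-m_i}Y_i.
\end{equation}
In particular, $Q_i=(1-o(1))Y_i$ for $t\ge t_i^+$.

\begin{lemma}[Dynamics of the Exponential Loss]\label{lem:Y}
For all $i$, $|\frac d{dt}\log Y_i+Q_i|\le D\delta\bar q$. For $t\le2t_K$, there are $b_i(t)\ge0$ such that
\[
\frac d{dt}\log Y_i\ge-(1+\delta)Q_i-b_i,\qquad\sum_ib_i\le KL^{-3/2}\,\bar q.
\]
\end{lemma}
\begin{proof}
Let $\Omega_i=\sum_{j\ne i}\rho_{ij}\E_i\omega_{ij}\ge1$. By \eqref{eq:flow},
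\begin{equation}\label{eq:logY}
\frac d{dt}\log Y_i+Q_i=-\ip{v_i,\mu_i}+\frac1{\Omega_i}\sum_{j\ne i}\rho_{ij}\,
\E_i\Big[\omega_{ij}\big(\ip{v_j,\mu_i}+\ip{v_j-v_i,\xi}-Q_i\xi_i+Q_j\xi_j\big)\Big].
\end{equation}
The first claim follows from \eqref{eq:tame} and $\|v_j\|\le\delta\bar q$.

For the second we need a sign estimate. Let $t\le2t_K$, fix a class $k$, and let $\omega$ be a factor that does not depend on $j$. Writing $a_-=\max\{-a,0\}$, we claim that
\begin{equation}\label{eq:sign}
\sum_{j\ne k}\rho_{kj}\Big(\E_k\big[\omega\,e^{\ip{w_j,\xi}}\xi_j\big]\Big)_-\le L^{-1.8}.
\end{equation}
Replacing $w_j$ by $A_j\mu_j$ changes the expectation by at most $\sigma^2D$. This follows from $|e^a-e^b|\le|a-b|(e^a+e^b)$, H\"older's inequality and $\|w_j-A_j\mu_j\|\le D$. Since $A_j\ge0$, we have $e^{A_j\xi_j}\xi_j\ge\xi_j$. So the expectation is at least $\ip{\E_k[\omega\xi],\mu_j}-\sigma^2D$. By Cauchy--Schwarz and Bessel's inequality, $\sum_{j\ne k}\rho_{kj}|\ip{\E_k[\omega\xi],\mu_j}|\le K^{-0.49}\sigma D$. This proves \eqref{eq:sign}.

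We now bound the five terms of \eqref{eq:logY} from below.
\begin{itemize}
\item We have
\[
-\ip{v_i,\mu_i}=-\ip{n_i,\mu_i}\ge-\sigma DQ_i+\sum_{k\ne i}q_k\rho_{ki}\,\E_k\big[\omega^{(k)}e^{\ip{w_i,\xi}}\xi_i\big],
\]
where $\omega^{(k)}=1/\sum_lp_l(\mu_k)e^{\ip{w_l,\xi}}$. By \eqref{eq:sign} for each $k$, the negative parts of the last sum add up over $i$ to at most $KL^{-1.8}\bar q$.
\item The absolute values of the terms with $\ip{v_j,\mu_i}$ add up over $i$ to at most $DK^{-0.99}\sum_j\sqrt K\|v_j\|\le K^{0.52}\bar q$.
\item The term with $\ip{v_j-v_i,\xi}$ is at least $-2\sigma D\delta\bar q\ge-L^{-1.8}\bar q$.
\item The term with $Q_i\xi_i$ is at least $-\sigma DQ_i$.
\item The term with $Q_j\xi_j$ is at least $-DL^{-1.8}\bar q$, by \eqref{eq:sign} with $k=i$ and $\omega=e^{-\ip{w_i,\xi}}$.
\end{itemize}
Since $2\sigma D\le\delta$, the lemma follows.
\end{proof}

\subsection{Decomposition into Risk Phases}

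\begin{proof}[Proof of Theorem~\ref{thm:sharp}(ii)]
Jensen's inequality gives $\varphi(m_i)\le\R_i\le\log(1+\E_iS_i)\le\varphi(m_i)+\log D$. By Lemma~\ref{lem:recover}, $\R_i=(L-\pi_it)_++O(\sqrt L)$ for $t\le t_i^+$. For $t\ge t_i^+$, \eqref{eq:Y} gives $\pi_i\R_i\le Dq_i\le DL/t$. Hence
\[
\Big|\R(t)-\sum_i\pi_i(L-\pi_it)_+\Big|\lesssim\sqrt L\sum_i\min\{\pi_i,L/t\}.
\]
Let $j$ be the first index with $t\le(1-\eps/2)t_j$. The main term is at least $\frac\eps2L\sum_{i\ge j}\pi_i$. Since $t\le(1-\eps)t_K$, the ratio $j/K$ is bounded away from $1$. So if $j>1$, then $(j-1)L/t\le2(j-1)\pi_{j-1}\lesssim\sum_{i\ge j}\pi_i$. The relative error is thus $O(L^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(iii)]
Let $\bar Y=\max_iY_i\ge\bar q$. For $t\ge t_K^+$, we have $Q_i=(1-o(1))Y_i$ for every $i$, and so $\R(t)=(1-o(1))\sum_iY_i$.

\emph{Upper bound.} Applying Lemma~\ref{lem:Y} at a maximizing index gives $\frac d{dt}\log\bar Y\le-(1-o(1))\bar Y$ for almost every $t\ge t_K^+$. Hence $\bar Y\le(1+o(1))/(t-t_K^+)$, which is the upper bound.

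\emph{Lower bound.} Let $t_0=t_K/(2L^\alpha)$ and $J_i=\int_{t_0}^{\min\{2t_K,\Tconv\}}b_i$. By Lemmas~\ref{lem:recover} and~\ref{lem:Y},
\[
\sum_iJ_i\le KL^{-3/2}\cdot DL\log(4L^\alpha)\le KL^{-2/5}.
\]
So all but $o(K)$ classes satisfy both $i\ge K/L$ and $J_i\le L^{-1/5}$. Fix such a class. Then $t_0\le t_i/2$, so $m_i(t_0)\le0$ and $1/Y_i(t_0)\le1/\pi_i\le t_K/L$. Up to time $2t_K$ we have $\frac d{dt}Y_i^{-1}\le1+\delta+b_iY_i^{-1}$. Gr\"onwall's inequality gives
\[
Y_i^{-1}(t)\le e^{J_i}\big(t_K/L+(1+\delta)t\big)\le(1+L^{-1/6})\,t,\qquad t_K\le t\le2t_K.
\]
For $t\ge2t_K$, the upper bound gives $\bar q\le3/t$, so $\frac d{dt}Y_i^{-1}\le1+(3D\delta/t)Y_i^{-1}$. The function $(1+L^{-1/6})t$ is a supersolution of this inequality. Hence $Y_i\ge(1-o(1))/t$ for all $t\in[t_K,\Tconv]$, and we sum over $i$.
\end{proof}

\section{Optimality of the Horizons}\label{app:opt}

\begin{proof}[Proof of Proposition~\ref{prop:opt}(a)]
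Let $q=L^{-2}$ and $\gamma=4(\log L)/L$. Take $\xi=\zeta\mu_y$, where $\zeta$ equals $\gamma$ or $-\gamma$ with probability $q$ each, and is $0$ otherwise. Put $a=\gamma^2/\sigma^2=\log L$, so that $2q\le e^{-a}$. For $n\ge1$,
\[
\E(\zeta/\sigma)^{2n}\le a^ne^{-a}\le n!\le(2n-1)!!,
\]
and the odd moments vanish. So the noise is $\sigma$-sub-Gaussian.

The risk $\R_i$ depends only on $W^\top\mu_i$, so the flow decouples. By symmetry, $\Delta_i=\ip{w_i-w_j,\mu_i}\ge0$ does not depend on $j\ne i$, and
\[
\dot\Delta_i=\tfrac K{K-1}\,\pi_i\,\E_i\big[(1+\zeta)(1-p_i(x))\big]\le3\pi_i\big(q+Ke^{-\Delta_i}\big).
\]
Thus $\Delta_i(t)\le L+\log(1/q)+6\pi_iqt$. At $t=Lt_K$ and for $i\ge K/2$, this gives $(1-\gamma)\Delta_i\le L-2\log L+O(1)$. The event $\zeta=-\gamma$ alone yields $\R_i\ge q\log L$. Hence
\[
\R(t)\ge\tfrac K2\,\pi_K\,q\log L=\tfrac12(\log L)K/t .
\]
Finally, $\log t=(\max\{\alpha,1\}+o(1))L$ and $\sqrt{\log L}/\sigma=L/4$.
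\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}(b)]
The loss is at least $\log2$ when some wrong logit is at least $z_y$. The two error probabilities of any test between $\mathcal N(\mu_1,\sigma^2I_d)$ and $\mathcal N(\mu_2,\sigma^2I_d)$ sum to at least $2\Phi(-1/(\sqrt2\sigma))$, where $\Phi$ is the standard normal distribution function. Apply this to the test that compares $z_1$ with $z_2$. Since $\pi_2\gtrsim1$, we get $\R(W)\gtrsim\sigma e^{-1/(4\sigma^2)}$.

Now let $\tau>\alpha/(4(\alpha-1))$, $t=t_1e^{\tau/\sigma^2}$ and $\sigma^2=s/L$ with fixed $s>\tau/\alpha$. Then $t=o(t_K)$, while $f(t)=Le^{-(1-1/\alpha)\tau/\sigma^2}=o(\R(t))$.
\end{proof}

\section{Proofs for the Gaussian Case}\label{app:gauss}

We work under the assumptions of Theorem~\ref{thm:gauss}. By Proposition~\ref{prop:opt}(b), $\R^*\ge K^{-N}$ for $N=1+1/(4s)$.

\subsection{Reduction to Block Weights}

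Split $\{1,\dots,K\}$ into consecutive blocks $I_1,I_2,\dots$ as follows. The first has size $h=\lceil L^4\rceil$. A later block starting at $i$ has size $\lceil i/L\rceil$, and any remainder is merged into the last block. Every block has at least $L^3$ elements. On each block other than $I_1$, the prior varies by a factor $1+O(1/L)$. Let $\bar\pi_b$ be the mass of $I_b$, and let $\bR_b=|I_b|^{-1}\sum_{i\in I_b}\R_i$.

For $j\in I_b$, put $\tilde\mu_j=\mu_j-|I_b|^{-1}\sum_{k\in I_b}\mu_k$ and $\tilde x_j=\ip{\tilde\mu_j,x}$. We identify a vector $r=(r_b)$ with the matrix whose columns are $w_j=r_b\tilde\mu_j$ for $j\in I_b$. These matrices form a subspace $\mathcal V$, on which
\[
\|r\|^2=\sum_b(|I_b|-1)r_b^2,\qquad \R_i(r)=\bR_b(r)\quad(i\in I_b).
\]
Inequalities, minima and positive parts in $\mathcal V$ are taken coordinatewise, and $\|r\|_\infty=\max_b|r_b|$. Let $r(W)$ be the orthogonal projection of $W$ onto $\mathcal V$.

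\begin{lemma}[Monotonicity and Symmetrization]\label{lem:sym}
If $0\le v\le r$ and $v_b=r_b$, then $\bR_b(v)\le\bR_b(r)$. Moreover, for every $W$, the vector $r_+=r(W)_+$ satisfies
\[
\sum_{b\ge2}\bar\pi_b\bR_b(r_+)\le(1+O(1/L))\,\R(W),\qquad\bR_1(r_+)\le P\,\R(W),\qquad P:=L^{4\alpha}.
\]
In particular, $\R(r_+)\le2P\,\R(W)$.
\end{lemma}
\begin{proof}
For $i\in I_b$,
\[
\bR_b(r)=\E_i\log\sum_c\psi_c(r_c)-r_b\big(1-|I_b|^{-1}\big),\qquad\psi_c(a)=\sum_{j\in I_c}e^{a\tilde x_j}.
\]
Each $\psi_c$ is convex with $\psi_c'(0)=0$. This gives the first claim, and also $\bR_b(r_+)\le\bR_b(r)$ for all $r\in\mathcal V$.

A permutation that preserves the blocks acts isometrically on weight matrices, by permuting both the columns and the directions $\mu_j$. Each $\bR_b$ is convex and invariant under this action. So the average $W'$ of $W$ over the group has $\bR_b(W')\le\bR_b(W)$. By invariance, its columns have the form $w_j'=r_c\tilde\mu_j+o_c$ for $j\in I_c$, where $o_c$ lies in the orthogonal complement $\mathcal O$ of all the $\tilde\mu_k$. Averaging is an orthogonal projection onto a space containing $\mathcal V$, so $r=r(W)$.

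Given $y=i\in I_b$, the component $x'$ of $x$ in $\mathcal O$ is independent of $(\tilde x_j)_j$. Its law is $\mathcal N(e,\sigma^2I)$ with $\|e\|=|I_b|^{-1/2}$. This law dominates the measure $\min\{\mathcal N(e,\sigma^2I),\mathcal N(-e,\sigma^2I)\}$, which is symmetric about $0$ and has mass at least $1-\|e\|/\sigma=1-O(1/L)$. The loss of $W'$ is non-negative and convex in $x'$, and at $x'=0$ it is the loss of $r$. Jensen's inequality under the symmetric measure gives
\[
\bR_b(r)\le(1+O(1/L))\,\bR_b(W)\qquad\text{for every }b.
\]
For $b\ge2$ we conclude because the prior is nearly constant on $I_b$. For $b=1$ we use $\bR_1(W)\le\R(W)/(h\pi_h)$.
\end{proof}

\begin{lemma}[Shrinking]\label{lem:shrink}
For each fixed $\eps>0$ there are $C>0$ and $\beta\in(0,1)$ with the following property. For every $r\ge0$ in $\mathcal V$, there is $u\in\mathcal V$ with
\[
0\le u\le(1-\beta)r,\qquad\|u\|_\infty\le CL,\qquad\R(u)\le K^\eps\R(r).
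\]
\end{lemma}
\begin{proof}
Choose $C_0=C_0(s)$ so that $\mathcal G=\{\max_j|x_j|\le C_0\}$ has probability at least $1-K^{-2N-2}$ in every class. Weights in $\mathcal V$ with sup norm at most $CL$ have loss at most $L+4CL\max_j|x_j|$. So their loss is $O(L)$ on $\mathcal G$. By Cauchy--Schwarz, the complement of $\mathcal G$ contributes at most $K^{-N}$ to each class risk.

We first find $u'$ with $0\le u'\le r$, $\|u'\|_\infty\le CL$ and $\R(u')\le K^{\eps/2}\R(r)$. If $\|r\|_\infty\le CL$, take $u'=r$. Otherwise take $u'=CLr/\|r\|_\infty$. Condition on $y=i\in I_b$, and let $M=\min_{j\ne i}(z_i-z_j)$ under $u'$. The probability $e_b=\Prob(M\le0)$ is unchanged by rescaling the weights, so $e_b\log2\le\bR_b(r)$. Fix $\kappa\in(0,1)$ with $\kappa^2/s\le\eps/4$.

\emph{Case $u_b'\le\kappa CL$.} Take $j$ in a block on which $u'$ equals $CL$. Then $\tilde x_i$ and $\tilde x_j$ are independent, and
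\[
e_b\ge\Prob(\tilde x_i\le1)\,\Prob(\tilde x_j\ge\kappa)\ge K^{-\eps/4}.
\]

\emph{Case $u_b'>\kappa CL$.} Let $\gamma=2(N+1)/(\kappa C)$. The shift $x\mapsto x-\gamma\mu_i$ lowers $M$ by at least $(N+1)L$. On $\mathcal G$, and for $\gamma\le1$, it changes the Gaussian density by a factor of at most $K^{\gamma(C_0+2)/s}$. We fix $C$ so large that $\gamma\le1$ and this factor is at most $K^{\eps/4}$. Then
\[
\Prob\big(\{M\le(N+1)L\}\cap\mathcal G\big)\le K^{\eps/4}e_b .
\]
When $M>(N+1)L$, the loss is at most $K^{-N}$.

In both cases $\bR_b(u')\le O(L)K^{\eps/4}e_b+2K^{-N}$. Summing over blocks and using $K^{-N}\le\R(r)$ gives the claim about $u'$.

Now let $u=(1-\beta)u'$. On $\mathcal G$, this changes each difference of logits by at most $4C_0C\beta L$. So it multiplies the loss there by at most $K^{4C_0C\beta}$, and a small $\beta$ finishes the proof.
\end{proof}

\subsection{A Comparison Principle}

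We use the Gaussian isoperimetric inequality \cite{borell} in the following form. Let $m$ be a $\kappa$-Lipschitz function of a standard Gaussian vector, with distribution function $F$. Then $F(a-c)\le\Phi(\Phi^{-1}(F(a))-c/\kappa)$ for all $a\in\mathbb R$ and $c\ge0$.

\begin{lemma}[Margin Shift]\label{lem:shift}
If in addition $F(0)\le1/2$, then $\E\varphi(m+2c)\le\max\{e^{-c^2/(2\kappa^2)},2e^{-c}\}\,\E\varphi(m)$.
\end{lemma}
\begin{proof}
By Fubini's theorem,
\[
\E\varphi(m)=\int\frac{F(a)}{1+e^a}\,da,\qquad\E\varphi(m+2c)=\int\frac{F(a-c)}{1+e^{a+c}}\,da.
\]
For $a\le0$ we have $\Phi^{-1}(F(a))\le0$, so isoperimetry gives $F(a-c)\le e^{-c^2/(2\kappa^2)}F(a)$. For $a>0$, use $(1+e^{a+c})^{-1}\le2e^{-c}(1+e^a)^{-1}$.
\end{proof}

By Theorem~\ref{thm:int}, there is a fixed power $t_0$ of $L$ such that $P\,\R(t)\le1/4$ for all $t\ge t_0$. The next lemma says that the flow cannot have both a large norm and a very small risk.

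\begin{lemma}[No Overshoot]\label{lem:overshoot}
Fix $\eps>0$. For every $t\ge t_0$, the vector $r^t=r(W(t))_+$ satisfies
\[
\|r^t\|^2\lesssim t_0L+PK^{2\eps}\,t\,\R(t).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:shrink} to $r^t$. The resulting $u$ has $\R(u)\le2PK^\eps\R(t)$. Let $\lambda=\beta^2/8$ and $\mathcal C=\{v\in\mathcal V:0\le v\le u\}$, and define
\[
\Psi(W)=\frac{1-\lambda}2\operatorname{dist}(W,\mathcal C)^2+\frac\lambda2\|W-u\|^2.
\]
Consider a point $W$ of the flow at a time in $[t_0,t]$, and let $r_+=r(W)_+$. The projection of $W$ onto $\mathcal C$ is $v=\min\{r_+,u\}$. So $\nabla\Psi(W)=W-V$ with $V=(1-\lambda)v+\lambda u$, and convexity gives $\dot\Psi\le\R(V)-\R(W)$. We claim that
\begin{equation}\label{eq:drift}
\R(V)\le\R(W)+K^\eps\R(u).
\end{equation}

\emph{Blocks $b\ge2$.} Either $v_b=(r_+)_b$ or $v_b=u_b$. So Lemma~\ref{lem:sym} gives $\bR_b(v)\le\max\{\bR_b(r_+),\bR_b(u)\}$. By convexity, $\bR_b(V)\le(1-\lambda)\bR_b(r_+)+\bR_b(u)$. Hence
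\[
\sum_{b\ge2}\bar\pi_b\bR_b(V)\le(1-\lambda/2)\,\R(W)+\sum_{b\ge2}\bar\pi_b\bR_b(u).
\]

\emph{The first block.} If $v_1=u_1$, then $V_1=u_1$ and $0\le V\le u$, so $\bR_1(V)\le\bR_1(u)$. Otherwise $\bR_1(v)\le\bR_1(r_+)\le P\,\R(W)\le1/4$, and we must remove the factor $P$.

Condition on $y=1$. Let $m_v=-\log\sum_{j\ne1}e^{z_j-z_1}$ be the margin under $v$, so that the loss is $\varphi(m_v)$. Define $m_u$ and $m_V$ in the same way. The margin is concave in the weights, so $m_V\ge(1-\lambda)m_v+\lambda m_u$. If $m_u\ge m_v+\eps L$, this gives $m_V\ge m_v+\lambda\eps L$. If not, it gives $m_V\ge m_u-\eps L$. Therefore
\[
\bR_1(V)\le\E_1\varphi(m_v+\lambda\eps L)+K^\eps\bR_1(u).
\]
Now $\Prob(m_v\le0)\le1/(4\log2)<1/2$, and $m_v$ is a $2C\sqrt{sL}$-Lipschitz function of $\xi/\sigma$. By Lemma~\ref{lem:shift}, the first term is at most $K^{-c}P\,\R(W)\le\frac\lambda2\R(W)$, for some fixed $c>0$. This proves \eqref{eq:drift}.

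Integrating gives $\Psi(W(t))\le\Psi(W(t_0))+2PK^{2\eps}t\R(t)$. By \eqref{eq:basic},
\[
\Psi(W(t_0))\le\|W(t_0)\|^2+\lambda\|u\|^2\le t_0L+\tfrac{\beta^2}8\|r^t\|^2.
\]
On the other hand, $u\le(1-\beta)r^t$ implies $\operatorname{dist}(W(t),\mathcal C)\ge\beta\|r^t\|$. So $\Psi(W(t))\ge\frac{\beta^2}4\|r^t\|^2$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Fix $\eps>0$. For $t\ge1$ we have
\begin{equation}\label{eq:g}
\inf_{k\ge0}\big(k/t+\Pi(k)\big)\asymp g(t).
\end{equation}
For the upper bound, take $k=\min\{\lceil t^{1/\alpha}\rceil,K\}$. For the lower bound, use $\Pi(k)\gtrsim(k+1)^{1-\alpha}$ if $k\le K/2$, and $k/t\ge K/(2t)$ otherwise.

\paragraph{Upper bound.}
For $t\le1$, use $\R(t)\le L$. For $t\ge1$, choose $W$ with $\R(W)\le2\R^*$. Lemmas~\ref{lem:sym} and~\ref{lem:shrink} give $u\ge0$ with $\|u\|_\infty\le CL$ and $\R(u)\le4PK^\eps\R^*$. Let $k=\min\{\lceil t^{1/\alpha}\rceil,K\}$, and obtain $U$ from $u$ by setting to zero all blocks disjoint from $\{1,\dots,k\}$.

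By Lemma~\ref{lem:sym}, the risk of a retained block does not increase. Every other class has risk $O(L)$. Also $\|U\|^2\lesssim hkL^2$. So \eqref{eq:basic} gives
\[
\R(t)\lesssim PK^\eps\R^*+L\Pi(k)+hL^2k/t\le K^{\eps+o(1)}\big(\R^*+g(t)\big).
\]

\paragraph{Lower bound.}
Clearly $\R(t)\ge\R^*$. For $t\le t_0^{2\alpha}$, Theorem~\ref{thm:int} gives $\R(t)\ge K^{-o(1)}\ge K^{-o(1)}g(t)$. For larger $t$, let $k=4\|r^t\|^2/L^2$. Lemmas~\ref{lem:norm} and~\ref{lem:sym} give $\Pi(k)\lesssim\R(r^t)\le2P\,\R(t)$. By \eqref{eq:g} and Lemma~\ref{lem:overshoot},
\[
g(t)\lesssim k/t+\Pi(k)\lesssim t_0/t+PK^{2\eps}\R(t).
\]
Here $tg(t)=\min\{t^{1/\alpha},K\}\ge t_0^2$, so the term $t_0/t$ can be absorbed on the left. Thus $\R(t)\ge K^{-2\eps-o(1)}g(t)$. Since $\eps$ was arbitrary, the first statement follows.

\paragraph{The irreducible risk.}
Let $\alpha\ge9/4$. Apply Lemma~\ref{lem:ref} with the present $N$ and with $k=\min\{K,\lfloor e^{(1-\eps)\tau_\alpha/(\alpha\sigma^2)}\rfloor\}$. It gives $\R^*\le K^{-(1-\eps)/(4s)+o(1)}$ for every $\eps\in(0,1)$. Proposition~\ref{prop:opt}(b) gives the matching lower bound. \qed

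\section{Proofs for Online SGD}\label{app:sgd}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $t=\eta n$, $b=10+8\sigma^2d$ and $\kappa=e^{-1/\sigma^2}$. Since $t\le\Tint$, we have $\kappa\le f(t)$. Choose $c$ so that $\eta b\log(en)\le1/2$.

Averaging the sub-Gaussian bound in \eqref{eq:model} over $u\sim\mathcal N(0,I_d/(2\sigma^2))$ gives $\E e^{\|\xi\|^2/(4\sigma^2)}\le2^{d/2}$. Together with $\|x\|^2\le2+2\|\xi\|^2$ and $a_+\le e^a$, this yields $\E(\|x\|^2-b)_+\le8\kappa$. Also,
\[
\|\nabla\ell\|^2\le2\|x\|^2(1-p_y(x))^2\le2b\,\ell+2(\|x\|^2-b)_+.
\]
Put $\varrho_j=\E\R(W^{(j)})+\kappa$. By convexity, for any square-integrable $U$ determined by the first $j$ samples,
\begin{equation}\label{eq:sgd}
\E\|W^{(j+1)}-U\|^2\le\E\|W^{(j)}-U\|^2-2\eta(1-\eta b)\varrho_j+2\eta\big(\E\R(U)+\kappa\big).
\end{equation}
Let $\Sigma_l$ be the average of $\varrho_l,\dots,\varrho_n$. Summing \eqref{eq:sgd} with $U$ from \eqref{eq:ref} gives $\Sigma_0\lesssim f(t)$ and $\E\|W^{(n)}\|^2\lesssim tf(t)$.

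\emph{Upper bound.} Summing \eqref{eq:sgd} over $j=l,\dots,n$ with $U=W^{(l)}$ gives $\Sigma_l-\varrho_l\le\eta b\,\Sigma_l$. Hence, for $l<n$,
\[
\Sigma_{l+1}=\Sigma_l+\frac{\Sigma_l-\varrho_l}{n-l}\le\Big(1+\frac{\eta b}{n-l}\Big)\Sigma_l .
\]
It follows that $\varrho_n=\Sigma_n\le e^{\eta b\log(en)}\Sigma_0\lesssim f(t)$.

\emph{Lower bound.} By Markov's inequality, $4\|W^{(n)}\|^2/L^2\le C(t/t_1)^{1/\alpha}$ with probability at least $1/2$. For small $c_1$, the right side is at most $K/2$. On this event, Lemma~\ref{lem:norm} gives $\R(W^{(n)})\gtrsim f(t)$.
\end{proof}

\end{document}
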